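# HARD THRESHOLDING PURSUIT: A WEAKER RECOVERY CONDITION AND THE EXACT NUMBER OF GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We weaken the hypothesis under which Hard Thresholding Pursuit recovers all $s$-sparse vectors from any starting point, stably, robustly, and at a geometric rate. The new condition is implied by Foucart's condition $\delta_{3s}<1/\sqrt3$, but it can hold when $\delta_{2s}>1$. For large $N/s$, a Gaussian $m\times N$ matrix satisfies it with high probability once $m\ge C\,s\ln(N/s)$ with $C>9.7078\ldots$, whereas $\delta_{3s}<1/\sqrt3$ requires $C>49.3$. The constant $9.7078\ldots$ is exact: below it, the algorithm has spurious fixed points with high probability. We also find the exact constant for every step size $0<\mu\le1$.

**Key words.** compressive sensing, sparse recovery, thresholding, phase transition, log-determinant divergence

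**AMS subject classifications.** 65F10, 15A29, 60B20, 94A12

**1. Introduction.** A recovery algorithm in Compressive Sensing receives measurements $y=Ax+e\in\mathbb C^m$ of a nearly sparse vector $x\in\mathbb C^N$, and it should approximate $x$ with $m$ as small as possible. The main theorem of Foucart [8, Theorem 3.8] concerns the Hard Thresholding Pursuit (HTP) algorithm. It states that, if the restricted isometry constant of $A$ obeys $\delta_{3s}<1/\sqrt3$, then the iterates satisfy

$$\|x^n-x_S\|\le\tau_0\,\rho^n\,\|x^0-x_S\|+\tau\,\|Ax_{\overline S}+e\|,\qquad n\ge0,\tag{1.1}$$

for all $x$, all $e$, and all $s$-sparse starting vectors $x^0$. Here $S$ indexes $s$ largest entries of $x$ in modulus, $\rho<1$, and $\tau_0=1$. Foucart compares hypotheses by the number of random measurements they demand, and suggests a finer study in terms of phase transitions.

The purpose of this paper is to prove (1.1), with a larger constant $\tau_0$, under a weaker hypothesis that wastes no Gaussian measurements to leading order. For a step size $0<\mu\le1$, set

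$$\phi(t):=t-1-\ln t,\qquad \gamma_\mu:=\frac12\min_{t>0}\big[\phi(t)+\ln(1+\mu^2t^2)\big],\qquad C_\mu:=\frac2{\gamma_\mu}.\tag{1.2}$$

The minimizer $t_*$ is the positive root of $\mu^2t^3+\mu^2t^2+t=1$. For the standard step $\mu=1$,

$$t_*=0.543689\ldots,\qquad 2\gamma_1\approx0.412039,\qquad C_1=9.7078\ldots.$$

We show that, as $N/s\to\infty$, the guarantee (1.1) has a sharp threshold at $m=C_\mu\,s\ln(N/s)$.

The new hypothesis is introduced in Section 2, after a review of earlier work. Section 3 shows that it implies (1.1) and that it holds above the threshold. Section 4 shows that (1.1) is false below the threshold.

**2. The condition's rationale.** We first recall the algorithm and its known guarantees, and then introduce the two notions that replace the restricted isometry constant.

Throughout, $\|\cdot\|$ is the Euclidean or the operator norm, and $0<\mu\le1$. For index sets $U,V$, we write $A_U$ for the column submatrix, $P_U$ for the orthogonal projector onto its range, $G_{U,V}:=A_U^*A_V$, and $G_U:=G_{U,U}$. Thus $\delta_k=\max_{|U|\le k}\|G_U-I\|$. Vectors indexed by $U$ are identified with their extensions by zero. A *Gaussian matrix* has independent real $\mathcal N(0,1/m)$ entries.

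**2.1. Hard Thresholding Pursuit.** Given an $s$-sparse $x^0$, the algorithm (HTP$^\mu$) of [8] repeats the two steps

$$S^{n+1}=\big\{\text{indices of $s$ largest entries in modulus of }x^n+\mu A^*(y-Ax^n)\big\},$$

$$x^{n+1}=\operatorname{argmin}\big\{\|y-Az\|:\ \operatorname{supp}(z)\subseteq S^{n+1}\big\}.$$

Ties may be broken arbitrarily. HTP is the case $\mu=1$, and Iterative Hard Thresholding (IHT) thresholds without solving the least squares problem.

Zhao and Luo [14] obtained the condition $\delta_{3s}<(\sqrt5-1)/2$ for IHT, and recorded that $1/\sqrt3$ remained the best bound for HTP. Xie [13] obtained $\delta_{2s}<1/\sqrt7$ for HTP. Conditions of this kind were converted into sufficient numbers of Gaussian measurements for several greedy algorithms in [2, 1]. Cartis and Thompson [5] improved these numbers for IHT by studying its fixed points, for a signal independent of the matrix. We know of no earlier determination of the exact uniform threshold for HTP. For comparison, Donoho and Tanner [7] showed that any constant above $2e\approx5.44$ suffices for $\ell_1$-minimization in the strongly undersampled limit.

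**2.2. A local condition.** A restricted isometry argument allows the worst lower eigenvalue and the worst upper eigenvalue to occur on the same support. It also ignores how successive supports overlap. Our condition keeps track of both features.

A *triple* consists of index sets $S,T,T'$ of size $s$ with $T'\ne S$. They stand for the true, the current, and the next support. We put

$$Y:=S\cup T',\qquad X:=T\setminus Y,\qquad H:=A_Y^*(I-P_X)A_Y,$$

$$\nu:=|S\setminus T'|=|T'\setminus S|,\qquad r:=\frac{|T\cap(S\setminus T')|}{\nu},\qquad w:=\frac{|T\cap(T'\setminus S)|}{\nu}.$$

If $G_{X\cup Y}$ is invertible, then $H^{-1}$ is a principal submatrix of $G_{X\cup Y}^{-1}$. The eigenvalues of $H$ therefore lie between the extreme eigenvalues of $G_{X\cup Y}$. To numbers $0<\ell\le L$ we always associate

$$c:=\frac{L+\ell}2,\qquad d:=\Big(\frac{L-\ell}2\Big)^2,\qquad\theta:=\ell L=c^2-d.$$

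DEFINITION 2.1. *Let $0<\rho<1$ and $0<a\le1\le b$. A matrix $A\in\mathbb C^{m\times N}$ satisfies the local condition $\mathrm{LC}(\rho,a,b)$, for sparsity $s$ and step $\mu$, if the following hold.*

(i) *The eigenvalues of $G_U$ lie in $[a,b]$ whenever $|U|\le3s$.*

(ii) *For every triple, there are an interval $[\ell,L]\subseteq[a,b]$ containing the eigenvalues of $H$ and a number $\lambda$ with $d/\rho^2\le\lambda<\theta$ such that*

$$(1-r)\,\frac{\lambda}{c^2-\lambda}+r\,\mu^2\,\frac{\theta\lambda}{\theta-\lambda}\ \le\ w\,\mu^2\theta+1-w.\tag{2.1}$$

PROPOSITION 2.2. *If $\delta_{3s}\le\delta$ with $0<\delta<1/\sqrt3$, then $\mathrm{LC}(\rho,1-\delta,1+\delta)$ holds for $\mu=1$, with $\rho=\sqrt{2\delta^2/(1-\delta^2)}$.*

*Proof.* Take $\ell=1-\delta$, $L=1+\delta$, and $\lambda=\theta/2=d/\rho^2$. Then $c=1$ and $\theta<1$. Both fractions in (2.1) are at most $\theta$, and the right-hand side is at least $\theta$. □

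**2.3. The log-determinant divergence.** For a positive definite matrix $M$, let

$$D(M):=\operatorname{tr}(M-I)-\ln\det M=\sum_i\phi(\lambda_i(M)),$$

and let $D(M):=\infty$ if $M$ is singular. This classical divergence is nonnegative and convex, with gradient $I-M^{-1}$. Suppose that $B=[B_1\,|\,B_2]$ is injective and that $P$ projects orthogonally onto the range of $B_1$. The Schur determinant formula gives

$$D(B^*B)=D(B_1^*B_1)+\|PB_2\|_F^2+D\big(B_2^*(I-P)B_2\big).\tag{2.2}$$

For a real matrix $A$, we define

$$\Delta(U):=\sup\big\{D(F^*G_UF):\ F\in\mathbb R^{U\times q},\ F^*F=I,\ 1\le q\le4\big\}.$$

In particular, $\phi(\lambda)\le\Delta(U)$ for every eigenvalue $\lambda$ of $G_U$. A bound on $\Delta(U)$ also limits how far two eigenvalues can be from $1$ simultaneously.

**3. Theoretical justification.** This section proves the positive results. The local condition implies recovery, a bound on $\Delta$ implies the local condition, and Gaussian matrices obey that bound.

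**3.1. Recovery under the local condition.** By Proposition 2.2, the next theorem applies to every matrix covered by [8, Theorem 3.8]. As in [8], the proof draws one inequality from each step of the algorithm. The difference is that the least squares inequality is applied to the current support rather than to the next one.

THEOREM 3.1. *Suppose that $A\in\mathbb C^{m\times N}$ satisfies $\mathrm{LC}(\rho,a,b)$. Then, for all $x\in\mathbb C^N$, all $e\in\mathbb C^m$, and all $s$-sparse $x^0$, the iterates of (HTP$^\mu$) with $y=Ax+e$ satisfy (1.1). The constants $\tau_0$ and $\tau$ depend only on $\mu,\rho,a,b$.*

*Proof.* Replacing $x$ by $x_S$ and $e$ by $Ax_{\overline S}+e$, we may assume that $x$ is supported on $S$. Set $\xi_n:=\|x_{S\setminus S^n}\|$. We claim that

$$\xi_{n+1}\le\rho\,\xi_n+\frac{\sqrt2\,b}{\mu\,a^{5/2}}\,\|e\|,\qquad n\ge1.\tag{3.1}$$

This is trivial if $S^{n+1}=S$. Otherwise, take $\ell,L,\lambda$ for the triple $(S,T,T')=(S,S^n,S^{n+1})$.

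The number $\lambda_0:=\mu^2a^4/2\le\theta/2$ also satisfies (2.1). Indeed, since $\theta\ge a^2$, it makes the left-hand side at most $\mu^2a^2$, and the right-hand side is at least $\mu^2a^2$. We may therefore assume that $\lambda\ge\lambda_0$.

Write $z:=x^n$ and $g:=A^*(y-Az)$, so that $g_T=0$, and define $\mathcal Q\ge0$ by

$$\mathcal Q^2:=\theta\,\|(x-z)_{Y\cap T}\|^2+\|(cx-g)_{Y\setminus T}\|^2.$$

We first bound $\mathcal Q$ from above, using the least squares step. Let $U:=X\cup Y$, and let $\zeta$ be supported on $U$ with $A\zeta=P_Ue$, so that $\|\zeta\|\le\|e\|/\sqrt a$. With $h:=x+\zeta-z$, we have $g_U=A_U^*Ah$. Since $g_X=0$, we get $Ah=(I-P_X)A_Yh_Y$, hence $g_Y=Hh_Y$. From $\|cI-H\|\le\sqrt d$, it follows that $\|(ch-g)_Y\|^2\le d\|h_Y\|^2$. Because $g_T=0$ and $c^2-d=\theta$, this reads

$$\theta\,\|h_{Y\cap T}\|^2+\|(ch-g)_{Y\setminus T}\|^2\le d\,\|h_{Y\setminus T}\|^2\le d\,(\xi_n+\|\zeta\|)^2.$$

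The triangle inequality, together with $\sqrt\theta\le c$ and $c+\sqrt d=L$, yields

$$\mathcal Q\le\sqrt d\,\xi_n+L\|\zeta\|.\tag{3.2}$$

We next bound $\mathcal Q$ from below, using the selection step. The vector $z+\mu g$ equals $z$ on $T$ and $\mu g$ off $T$. For some $t\ge0$, its entries have modulus at least $\mu t$ on $T'$ and at most $\mu t$ off $T'$. An index $j\in T'\setminus S$ thus contributes to $\mathcal Q^2$ at least $\mu^2\theta t^2$ if $j\in T$, and at least $t^2$ otherwise.

For $j\in S\setminus T'$, we use the inequality

$$|\alpha u-v|^2\ge\lambda|u|^2-\frac{\lambda}{\alpha^2-\lambda}|v|^2,\qquad u,v\in\mathbb C,\quad\alpha>\sqrt\lambda,$$

whose two sides differ by $(\alpha^2-\lambda)\,|u-\alpha v/(\alpha^2-\lambda)|^2$. It shows that $j$ contributes at least

$$\lambda|x_j|^2-\mu^2\frac{\theta\lambda}{\theta-\lambda}\,t^2\quad\text{if }j\in T,\qquad\quad\lambda|x_j|^2-\frac{\lambda}{c^2-\lambda}\,t^2\quad\text{if }j\notin T.$$

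In the sum of all these contributions, the coefficient of $\nu t^2$ is the right-hand side of (2.1) minus its left-hand side. Hence $\mathcal Q^2\ge\lambda\,\xi_{n+1}^2$. Combined with (3.2), $d\le\rho^2\lambda$, and $\lambda\ge\lambda_0$, this proves (3.1).

For the first iteration, let $v:=x^0+\mu A^*(y-Ax^0)$, so that $v-x=(I-\mu A^*A)(x^0-x)+\mu A^*e$. As in [8], the inequality $\|v_{S\setminus S^1}\|\le\|v_{S^1\setminus S}\|$ gives

$$\xi_1\le\sqrt2\,\|(v-x)_{S\cup S^1}\|\le\sqrt2\,\big(b\,\|x^0-x\|+\sqrt b\,\|e\|\big).$$

Finally, for $n\ge1$, the minimality of $x^n$ gives

$$\sqrt a\,\|x^n-x\|\le\|y-Ax^n\|+\|e\|\le\|y-Ax_{S^n}\|+\|e\|\le\sqrt b\,\xi_n+2\|e\|.$$

These two bounds and (3.1) imply (1.1). □

The contraction (3.1) also extends to the local condition the linear bound on the number of iterations due to Bouchot, Foucart, and Hitczenko [4].

COROLLARY 3.2. *Under $\mathrm{LC}(\rho,a,b)$, every $s$-sparse $x$ is recovered from $y=Ax$ in at most $1+s\,(1+\ln2/\ln\rho^{-2})$ iterations.*

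*Proof.* Relabel so that $S=\{1,\dots,s\}$ and $|x_1|\ge\dots\ge|x_s|$, and let $E_k:=\sum_{j\ge k}|x_j|^2$. If $\xi_n>0$, choose $k\le s$ with $E_{k+1}<\xi_n^2\le E_k$. Some index $j\le k$ is then missing from $S^n$, so $\xi_n^2\ge|x_k|^2$, and hence $\xi_n^2>E_k/2$. By (3.1), each interval $(E_k/2,E_k]$ contains at most $1+\ln2/\ln\rho^{-2}$ of the numbers $\xi_n^2$. Once $\xi_n=0$, we have $x^n=x$. □

**3.2. Recovery under a divergence bound.** The constant $\gamma_\mu$ enters through the following scalar statement, proved in the Appendix.

LEMMA 3.3. *Let $0<\ell\le L$, let $r,w\in[0,1]$, and put $\beta:=1-r-w$. If*

$$\phi(\ell)+\phi(L)<\gamma_\mu\max\{7/4,\ 2+3\beta/4\},$$

*then $d<\theta$, and (2.1) holds strictly for $\lambda=d$.*

THEOREM 3.4. *Let $0<\gamma<\gamma_\mu$, and suppose that $A\in\mathbb R^{m\times N}$ satisfies*

$$\Delta(U)\le\gamma\,|U|/s\qquad\text{whenever }s\le|U|\le3s.$$

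*Then $\mathrm{LC}(\rho,1/4,3)$ holds for some $\rho<1$ depending only on $\gamma$ and $\mu$.*

*Proof.* Part (i) of Definition 2.1 follows from $3\gamma<3\gamma_1<0.62<\phi(1/4)<\phi(3)$.

Fix a triple. Let $\ell$ and $L$ be the extreme eigenvalues of $H$, and let the columns of $F\in\mathbb R^{Y\times2}$ be corresponding orthonormal eigenvectors. Put

$$\Lambda:=\operatorname{diag}(\ell,L),\qquad J:=D(\Lambda)=\phi(\ell)+\phi(L),\qquad B:=(AF)^*P_X(AF).$$

Then $F^*G_YF=\Lambda+B$ and $B\succeq0$. Convexity of $D$ and $\ell\ge1/4$ give

$$\Delta(Y)\ge D(\Lambda+B)\ge J+\operatorname{tr}\big((I-\Lambda^{-1})B\big)\ge J-3\operatorname{tr}B.\tag{3.3}$$

Now choose $F'$ with at most two orthonormal columns, supported on $X$, such that $AF'$ and $P_XAF$ have the same range. The projection of $AF$ onto this range is $P_XAF$. Applying (2.2) to $[AF'\,|\,AF]$, we find

$$\Delta(X\cup Y)\ge J+\operatorname{tr}B.\tag{3.4}$$

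Adding (3.3) to three times (3.4) eliminates $B$. Since $|Y|=s+\nu$, $|X|\le s-\nu(r+w)$, and $\nu\le s$, we obtain

$$J\le\gamma\,\frac{|Y|+\frac34|X|}{s}\le\gamma\Big(\frac74+\frac\nu s\cdot\frac{1+3\beta}4\Big)\le\gamma\max\{7/4,\ 2+3\beta/4\}.$$

The quadruples $(\ell,L,r,w)$ with $1/4\le\ell\le L\le3$ and $r,w\in[0,1]$ that obey this last bound on $J$ form a compact set. Lemma 3.3 applies at each of its points. By compactness, there is $\eta=\eta(\gamma,\mu)>0$ such that $\lambda=d+\eta$ satisfies $\lambda<\theta$ and (2.1) on the whole set. As $d<2$, we may take $\rho^2=2/(2+\eta)$. □

**3.3. Recovery from Gaussian measurements.** The divergence $D$ governs the large deviations of Wishart matrices, which is why it suits the Gaussian ensemble.

LEMMA 3.5. *For all $\gamma,\varepsilon>0$, there is $R_0$ with the following property. If $N/s\ge R_0$ and $m\ge(2/\gamma)\,s\ln(N/s)$, then a Gaussian matrix satisfies, with probability at least $1-e^{-\varepsilon m/8}$,*

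$$\Delta(U)\le\gamma\,|U|/s+\varepsilon\qquad\text{whenever }|U|\le3s.$$

*Proof.* We may assume $m\ge5$. Fix $F$ with $q\le4$ orthonormal columns. Gram–Schmidt orthogonalization gives the Bartlett decomposition $(AF)^*(AF)=R^*R$. Here $R$ is upper triangular with independent entries, $mR_{ii}^2\sim\chi^2_{m-i+1}$, and $R_{ij}\sim\mathcal N(0,1/m)$ for $i<j$. Moreover,

$$D(R^*R)=\sum_i\phi(R_{ii}^2)+\sum_{i<j}R_{ij}^2.$$

By Stirling's formula, the density of $R_{ii}^2$ is $O(\sqrt m)\,t^{-(i+1)/2}e^{-m\phi(t)/2}$. Since $t^{-(i+1)/2}e^{-2\phi(t)}$ is integrable for $i\le4$, we have $\mathbb E\,e^{(m-4)\phi(R_{ii}^2)/2}=O(\sqrt m)$. Also, $\mathbb E\,e^{(m-4)R_{ij}^2/2}=\sqrt m/2$. There are at most ten summands, so for an absolute constant $c_0$,

$$\mathbb P\big(D(R^*R)>t\big)\le c_0\,m^5\,e^{-(m-4)t/2}.$$

For each $U$ and $q$, take an $\eta$-net, in operator norm, of the set of admissible $F$. It can be chosen inside that set, with at most $(3/\eta)^{12s}$ elements. The number of sets $U$ of size $u$ is at most $(eN/u)^u\le e^s(N/s)^u\le e^se^{m\gamma u/(2s)}$. Hence all elements of all the nets satisfy $D(F^*G_UF)\le\gamma|U|/s+\varepsilon/2$, except with probability at most

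$$12s\,e^s\,(3/\eta)^{12s}\,c_0\,m^5\,e^{6\gamma+\varepsilon}\,e^{-\varepsilon m/4}.\tag{3.5}$$

Outside the exceptional event, these Gram matrices lie in the compact sets $\{D\le3\gamma+\varepsilon\}$ of positive definite matrices, so their norms are at most some $b_0=b_0(\gamma,\varepsilon)$. If $\eta\le1/2$, the net for $q=1$ gives $\|G_U\|\le b_0/(1-\eta)^2\le4b_0$. Every $F^*G_UF$ is then within $8b_0\eta$ of a Gram matrix from the net. Choose $\eta=\eta(\gamma,\varepsilon)$ so that such a perturbation changes $D$ by at most $\varepsilon/2$. Finally, $m/s\ge(2/\gamma)\ln R_0$, so (3.5) is at most $e^{-\varepsilon m/8}$ when $R_0$ is large. □

THEOREM 3.6. *Let $C>C_\mu$. There are positive constants $R_0,c_1,\tau_0,\tau$ and $\rho<1$, depending only on $C$ and $\mu$, such that the following holds. If $N/s\ge R_0$ and*

$$m\ge C\,s\ln(N/s),$$

*then, with probability at least $1-e^{-c_1m}$ over a Gaussian matrix $A$, the iterates of (HTP$^\mu$) satisfy (1.1) for all $x\in\mathbb C^N$, all $e\in\mathbb C^m$, and all $s$-sparse $x^0$.*

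*Proof.* Apply Lemma 3.5 with $\gamma=2/C$ and $\varepsilon=(\gamma_\mu-\gamma)/2$. Then apply Theorem 3.4 with $\gamma+\varepsilon$ in place of $\gamma$, followed by Theorem 3.1. □

The table gives the constant $C$ that each guarantee requires as $N/s\to\infty$. Its first three values follow from Corollary 4.2 below.

| Condition | $\delta_{2s}<1/\sqrt7$ | $\delta_{3s}<1/\sqrt3$ | $\delta_{3s}(\sqrt\mu A)<1/\sqrt3$ | LC |
|---|---|---|---|---|
| Step | $\mu=1$ | $\mu=1$ | best $\mu$ | $\mu=1$ |
| Reference | [13] | [8] | [8] | this paper |
| Constant $C$ | 69.7 | 49.3 | 28.3 | **9.71** |

**4. Optimality.** We now show that $C_\mu$ cannot be lowered. Throughout this section, $A$ is Gaussian and the dimensions run along a sequence with

$$N/s\to\infty,\qquad\frac m{s\ln(N/s)}\to C\in(0,\infty),\qquad\gamma:=\frac2C.$$

The sparsity may be bounded or unbounded, and in both cases $s=o(m)$. The symbol $o(1)$ denotes a quantity whose norm tends to zero in probability, uniformly over the sets and vectors involved. By Lemma 3.5,

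$$\Delta(U)\le\gamma\,|U|/s+o(1)\qquad\text{whenever }|U|\le3s.\tag{4.1}$$

**4.1. Prescribed Gram matrices.** The next lemma is a converse to (4.1). For submatrices of fixed size, a related limit theorem, including the limit of the restricted isometry constants, is due to Dong, Jiang, Pham, and Yao [6]. Our proof uses planting with a truncated second moment, in the spirit of [12]. It then uses Frieze's device [10] of amplifying a small probability by concentration.

LEMMA 4.1. *Let $q\in\{1,2\}$, and let $s_1,\dots,s_q$ be positive integers with $\sum s_i\le3s$ and $s_i/s\to\alpha_i$. Let $M$ be a fixed real positive definite $q\times q$ matrix whose principal submatrices satisfy $D(M_J)\le\gamma\sum_{i\in J}\alpha_i$. Then there are disjoint random sets $U_i$ of sizes $s_i$ such that the matrix $F$ with columns $f_i:=\mathbf 1_{U_i}/\sqrt{s_i}$ satisfies*

$$(AF)^*(AF)=M+o(1).$$

*Proof.* Let $u:=\sum s_i$. Fix $u$ disjoint bins of $n:=\lfloor N/u\rfloor$ indices each, and give type $i$ to $s_i$ of the bins. A *candidate* $U$ picks one index from each bin. It determines the sets $U_i$ and the matrix $F=F_U$.

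Let $\mathbb P_U$ be the law under which the rows of $\sqrt m\,A$ are independent centered Gaussian vectors with covariance $I+F_U(M-I)F_U^*$. For $V\subseteq U$, let $\Sigma_V$ be the principal submatrix of this covariance on $V$. Let $\mathcal L_V$ be the density of the law of $A_V$ under $\mathbb P_U$ relative to its original law. Both $\Sigma_V$ and $\mathcal L_V$ depend on $V$ only, not on the candidate containing it.

With $\pi_i:=|V\cap U_i|/s_i$ and $\Pi:=\operatorname{diag}(\pi_i)$, we have

$$D(\Sigma_V)=\operatorname{tr}\big((M-I)\Pi\big)-\ln\det\big(I+(M-I)\Pi\big).$$

The determinant is affine in each $\pi_i$, and it is positive at the vertices of $[0,1]^q$. The right-hand side is therefore convex in each $\pi_i$. Its values at the vertices are the numbers $D(M_J)$, so $D(\Sigma_V)\le\gamma\sum\alpha_i\pi_i$. Consequently, uniformly in $V$,

$$\frac m2\,D(\Sigma_V)\le|V|\ln n+o(m).$$

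At most two eigenvalues $\lambda_i$ of $\Sigma_V$ differ from $1$, and they stay in a fixed compact subset of $(0,\infty)$. Under $\mathbb P_U$,

$$\ln\mathcal L_V=\frac m2\,D(\Sigma_V)+\frac12\sum_i(\lambda_i-1)(\chi_i-m),\qquad\chi_i\sim\chi^2_m.$$

Fix $\eta>0$ and let $\Omega:=\{B\in\mathbb R^{m\times q}:B^*B=M\}$. Using the Frobenius distance, define the event

$$\mathcal E_U:=\Big\{\operatorname{dist}(AF_U,\Omega)\le\eta,\quad\mathcal L_V\le n^{|V|}e^{\eta^2m/4}\ \text{ for all }V\subseteq U\Big\}.$$

Deviations of order $m$ of a $\chi^2_m$ variable have exponentially small probability, and there are only $2^u=e^{o(m)}$ subsets $V$. Moreover, $(AF_U)^*(AF_U)\to M$ in probability under $\mathbb P_U$. Hence $\mathbb P_U(\mathcal E_U)\to1$.

Consider $Z:=n^{-u}\sum_U\mathcal L_U\mathbf 1_{\mathcal E_U}$ under the original law. Eventually $\mathbb EZ\ge1/2$. If $U\cap U'=V$, integrating out the columns in $U'\setminus V$ gives

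$$\mathbb E\big[\mathcal L_U\mathbf 1_{\mathcal E_U}\mathcal L_{U'}\big]=\mathbb E\big[\mathcal L_U\mathbf 1_{\mathcal E_U}\mathcal L_V\big]\le n^{|V|}e^{\eta^2m/4}.$$

For given $U$ and $V$, there are at most $n^{u-|V|}$ such candidates $U'$. Thus $\mathbb EZ^2\le2^ue^{\eta^2m/4}$. With $\psi(A):=\min_U\operatorname{dist}(AF_U,\Omega)$, we deduce that eventually

$$\mathbb P(\psi\le\eta)\ge\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge2^{-u-2}e^{-\eta^2m/4}>e^{-\eta^2m/2}.$$

The function $\psi$ is $1$-Lipschitz for the Frobenius norm. For any such function, Gaussian concentration [9, Chapter 8] gives $\mathbb P(\psi\le\mathbb E\psi-\eta)\le e^{-\eta^2m/2}$. Therefore $\mathbb E\psi<2\eta$ eventually. Since $\eta$ is arbitrary, $\psi\to0$ in probability. □

COROLLARY 4.2. *For $k\in\{2,3\}$, the smallest and the largest eigenvalue among all $G_U$ with $|U|\le ks$ converge in probability to the two roots of $\phi(\lambda)=2k/C$. In particular, $\delta_{ks}$ converges to the positive solution of $\phi(1+\delta)=2k/C$.*

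*Proof.* Combine (4.1) with Lemma 4.1 for $q=1$, $s_1=ks$, and $M$ equal to either root. The last assertion uses $\phi(1-\delta)\ge\phi(1+\delta)$ for $0\le\delta<1$. □

It follows that $\delta_{2s}>1$ with high probability whenever $C<4/(1-\ln2)\approx13.04$. Hence the local condition is strictly weaker than $\delta_{3s}<1/\sqrt3$. It also follows that no improved constant $\delta_*\le1$ in a hypothesis $\delta_{2s}<\delta_*$ or $\delta_{3s}<\delta_*$ could yield Theorem 3.6 for $\mu=1$.

**4.2. Spurious fixed points.** Suppose that $\tilde x$ has support $T$ of size $s$, that $A_T$ is injective, and that $g:=A^*(y-A\tilde x)$ satisfies

$$g_T=0,\qquad\mu\|g\|_\infty<\min_{j\in T}|\tilde x_j|.\tag{4.2}$$

Then (HTP$^\mu$) started at $\tilde x$ never moves. This is the strict form of the fixed point condition used for IHT in [3, 5]. Lemma 4.1 provides a vector that satisfies it at almost all indices. We remove the exceptions by an exchange argument of the kind used in [11].

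THEOREM 4.3. *If $0<C<C_\mu$, then, with probability tending to one, there are $s$-sparse vectors $x\ne\tilde x$ such that (HTP$^\mu$) with $y=Ax$ and $x^0=\tilde x$ produces $x^n=\tilde x$ for all $n$. In particular, (1.1) fails for every choice of $\rho<1$, $\tau_0$, and $\tau$.*

*Proof. Step 1: parameters.* Here $\gamma>\gamma_\mu$. Let $t_*\in(0.54,1)$ be the minimizer in (1.2), and put $\sigma_*:=\mu t_*$ and $b_*:=1/(1+\sigma_*^2)$. The cubic equation for $t_*$ reads $t_*=b_*(1-\sigma_*^2)=2b_*-1$. Define

$$M(\sigma):=b_*\begin{pmatrix}1&\sigma\\ \sigma&1\end{pmatrix},\qquad\text{so that}\quad D(M(\sigma))=2\phi(b_*)-\ln(1-\sigma^2).$$

Then $D(M(\sigma_*))=\phi(t_*)+\ln(1+\sigma_*^2)=2\gamma_\mu$. In particular, $\phi(b_*)<\gamma$.

For small $\kappa\ge0$, define $\sigma_\kappa\in(\sigma_*,1)$ and $t_\kappa$ by

$$D(M(\sigma_\kappa))=\gamma\,(2-3\kappa),\qquad t_\kappa:=b_*(1-\sigma_\kappa^2).$$

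We have $t_0=t_*e^{-2(\gamma-\gamma_\mu)}<t_*$. Since $\gamma e^{-2\gamma}\le1/(2e)$, we also have $\gamma t_0<0.28\,t_*<t_*^2$. Let $\eta:=(\sigma_0-\sigma_*)/4$. If $\varepsilon\in(0,1/4)$ is small, then all $\kappa\in[0,\varepsilon]$ satisfy

$$\sigma_\kappa\ge\sigma_*+3\eta,\qquad\max\Big\{\frac{t_\kappa^2}{1-2\kappa},\ \gamma t_\kappa\Big\}\le t_*^2,\qquad\phi(b_*)\le\gamma(1-2\kappa).\tag{4.3}$$

Below, the constants in $O(\cdot)$ depend only on $\gamma$ and $\mu$, and $\varepsilon$ is fixed small enough in terms of them.

Put $k:=\lfloor\varepsilon s\rfloor$. It suffices to prove the theorem along a further subsequence of any given subsequence. We may thus assume one of two cases:

- $k=0$ throughout. Then $s$ is bounded, and we set $\kappa:=0$.
- $k\ge1$ throughout, and $k/s\to\kappa\in[\varepsilon/2,\varepsilon]$.

Write $\sigma:=\sigma_\kappa$, $t:=t_\kappa$, and $M:=M(\sigma)$. Apply Lemma 4.1 with $s_1=s-2k$ and $s_2=s-k$, and let $U:=U_1\cup U_2$.

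*Step 2: consequences of equality in (4.1).* We have $D((AF)^*(AF))=\gamma|U|/s+o(1)$. Let $P$ project onto the range of $AF$, and let $f\in\mathbb R^U$ be a unit vector orthogonal to $f_1,f_2$. By (2.2) and (4.1),

$$\|PAf\|^2+\phi\big(\|(I-P)Af\|^2\big)=o(1).$$

Since this holds uniformly in $f$, we obtain, in operator norm,

$$G_U=I+F(M-I)F^*+o(1).\tag{4.4}$$

Next, let $h\in\mathbb R^U$, and let $K$ be disjoint from $U$ with $|K|\le s$. Extend $f_1,f_2$ to at most three orthonormal vectors in $\mathbb R^U$ whose span contains $h$. Append an arbitrary unit vector supported on $K$. Applying (2.2) to this family and (4.1) to $U\cup K$ gives

$$\|A_K^*Ah\|^2\le\big(\gamma|K|/s+o(1)\big)\,\|Ah\|^2.\tag{4.5}$$

Let $z^0$ be the least squares fit of $Af_1$ supported on $U_2$, and let $g^0:=A^*A(f_1-z^0)$. By (4.4),

$$z^0=\sigma f_2+o(1),\qquad g^0_U=tf_1+o(1),\qquad\|A(f_1-z^0)\|^2=t+o(1).$$

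Together with (4.5) and (4.3), this shows that every $K$ disjoint from $U_2$ with $|K|\le s$ satisfies

$$\|g^0_K\|^2\le t^2\,\frac{|K\cap U_1|}{s_1}+\gamma t\,\frac{|K\setminus U|}{s}+o(1)\le t_*^2\,\frac{|K|}s+o(1).\tag{4.6}$$

*Step 3: removal of exceptional indices.* Among the sets $K$ of size $k$ disjoint from $U_2$, choose one that minimizes the least squares residual of $Af_1$ on $T:=U_2\cup K$. Note that $|T|=s$, and that $A_T$ is injective by (4.1). Let $z$ be the corresponding fit and $g:=A^*A(f_1-z)$, so that $g_T=0$. We claim that, with probability tending to one, some $W\subseteq U_2$ of size $s-2k$ satisfies

$$\sqrt s\,\mu\|g\|_\infty\le\sigma_*+\eta,\qquad\sqrt s\,\min_{j\in W}|z_j|\ge\sigma_*+2\eta.\tag{4.7}$$

If $k=0$, then $z=z^0$ and $s$ is bounded. The claim follows from $z^0=\sigma f_2+o(1)$ and from (4.6) applied to singletons.

Suppose that $k\ge1$. Now $\kappa>0$ is fixed, so the $o(1)$ terms can be absorbed in the $O(\cdot)$ terms. By (4.1), $\|G_V-I\|=O(\sqrt\kappa)$ whenever $|V|\le2k$. By (4.4) and (4.5), $\|G_{U_2}^{-1}\|=O(1)$ and $\|G_{U_2,K}\|=O(\sqrt\kappa)$. The normal equations $G_T(z-z^0)=g^0_T$ give

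$$z_K=\big(G_K-G_{K,U_2}G_{U_2}^{-1}G_{U_2,K}\big)^{-1}g^0_K,\qquad z_{U_2}-z^0=-G_{U_2}^{-1}G_{U_2,K}\,z_K.$$

Using (4.6), we deduce that

$$\|z_K\|\le\big(t_*+O(\sqrt\kappa)\big)\sqrt{k/s},\qquad\|z_{U_2}-\sigma f_2\|=O(\kappa).\tag{4.8}$$

On $U_2$, the entries of $\sigma f_2$ are at least $(\sigma_*+3\eta)/\sqrt s$. By (4.8), at most $O(\kappa^2)\,s/\eta^2\le k$ indices $j\in U_2$ have $\sqrt s\,|z_j|<\sigma_*+2\eta$. This provides $W$.

By (4.8) again, some $i\in K$ has $\sqrt s\,|z_i|\le t_*+O(\sqrt\kappa)$. Take any $j\notin T$. Modify $z$ by deleting its entry at $i$ and inserting a value $\alpha\in\mathbb R$ at $j$. By the choice of $K$, the residual cannot decrease. Since $g_i=0$, this implies

$$0\le-2\alpha g_j+(1+\delta_2)(\alpha^2+z_i^2).$$

Taking $\alpha=g_j/(1+\delta_2)$ gives $|g_j|\le(1+\delta_2)|z_i|$. As $\delta_2=O(\sqrt\kappa)$, we get $\sqrt s\,\mu\|g\|_\infty\le\sigma_*+O(\sqrt\kappa)$, and (4.7) follows.

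*Step 4: the two vectors.* Choose $v$ supported on $T\setminus W$ with entries so large that $|z_j+v_j|>\mu\|g\|_\infty$ there. Set

$$x:=f_1+v,\qquad\tilde x:=z+v.$$

The vector $x$ has at most $(s-2k)+2k=s$ nonzero entries. It vanishes on $W$ while $\tilde x$ does not, so $x\ne\tilde x$. Finally, $A^*(Ax-A\tilde x)=g$, so (4.2) holds. □

**5. Conclusion.** We have extended the recovery theorem for Hard Thresholding Pursuit to matrices satisfying a local condition that is strictly weaker than $\delta_{3s}<1/\sqrt3$. For Gaussian matrices, this divides the required number of measurements by about five, and the resulting count $9.7078\ldots\,s\ln(N/s)$ is exact to leading order. Exactness refers to the guarantee as stated in [8], which covers all vectors and all starting points. The single starting point $x^0=0$ may admit a smaller constant. We have not determined that constant, nor the threshold for steps $\mu>1$.

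**Appendix.** We prove the scalar inequality used in Section 3.2.

*Proof of Lemma 3.3.* Put $J:=\phi(\ell)+\phi(L)$ and $p:=d/\theta$. Then $c^2=\theta(1+p)$ and

$$J=2c-2-\ln\theta=2\phi(c)+\ln(1+p).\tag{A.1}$$

We use throughout that $2\gamma_\mu\le2\gamma_1<0.41204$. Since $J<11\gamma_1/4<\ln2$, we have $p<1$, that is, $d<\theta$. Define

$$\omega:=\frac{\theta d}{\theta-d}=\frac{\theta p}{1-p}=\frac{c^2p}{1-p^2}.$$

We must show that

$$\Gamma:=w\mu^2\theta+1-w-(1-r)p-r\mu^2\omega>0.$$

We first prove that, if $\alpha\in[0,1]$ and $J<\gamma_\mu(2+3\alpha/4)$, then

$$p<(1-\alpha)\mu^2\theta+\alpha,\tag{A.2}$$

$$\alpha p+(1-\alpha)\,\omega<1.\tag{A.3}$$

Suppose that (A.2) fails. By (A.1) and the concavity of the square root,

$$J\ge(1-\alpha)\Big[2\sqrt{\theta(1+\mu^2\theta)}-2-\ln\theta\Big]+\alpha\Big[2\sqrt{2\theta}-2-\ln\theta\Big].$$

The second bracket equals $2\phi(\sqrt{2\theta})+\ln2$, so it exceeds $3\gamma_\mu$. For the first bracket, the inequality $\ln u\le\theta u-1-\ln\theta$ gives, for all $t>0$,

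$$2\gamma_\mu\le t-1+\ln(1/t+\mu^2t)\le(1+\mu^2\theta)\,t+\theta/t-2-\ln\theta.$$

Minimizing over $t$ shows that the first bracket is at least $2\gamma_\mu$. Thus $J\ge\gamma_\mu(2+\alpha)$, a contradiction. This proves (A.2).

For (A.3), let $P:=0.5125+\alpha/4$. The convex function $\alpha\mapsto e^{\gamma_1(2+3\alpha/4)}-1$ is less than $0.51$ at $0$ and less than $0.7625$ at $1$, so it is at most $P$. By (A.1),

$$\ln(1+p)\le\ln(1+P)-2\phi(c),$$

and in particular $p\le P$. For $0<u<1$, the derivative of $\ln\big(u/(1-u^2)\big)$ with respect to $\ln(1+u)$ is $(1+u^2)/(u(1-u))$. This is at least $9/2$, because $11u^2-9u+2>0$. Consequently,

$$\omega\le c^2e^{-9\phi(c)}\,\frac P{1-P^2}\le\Big(\frac{11}9\Big)^{11}e^{-2}\,\frac P{1-P^2}\le\frac54\cdot\frac P{1-P^2},$$

where we maximized $c^{11}e^{9-9c}$ at $c=11/9$. Substituting $\alpha=4P-2.05$, we find

$$1-\alpha p-(1-\alpha)\,\omega\ge\frac{Q(P)}{1-P^2},\qquad Q(P):=1-1.7625P-2.05P^3+4P^4.$$

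The polynomial $Q$ is convex on $[0.5,1]$, with $Q(0.65)=0.00541875$ and $Q'(0.65)=0.033125$. Its tangent at $0.65$ gives $Q(P)\ge0.0054-0.0332\times0.1375>0$. This proves (A.3).

Assume now that $\beta\ge0$. Then

$$\Gamma=w(\mu^2\theta-p)+r(1-\mu^2\omega)+\beta(1-p).$$

This expression is affine on the segment $w+r=1-\beta$, $w,r\ge0$. By (A.2) and (A.3) with $\alpha=\beta$, it is positive at both endpoints. Hence $\Gamma>0$.

Assume finally that $\beta<0$. Then $\Gamma$ is the convex combination

$$\Gamma=(1-r)(\mu^2\theta-p)+(1-w)(1-\mu^2\omega)+|\beta|\,\mu^2(\theta-\omega).\tag{A.4}$$

Since $J<2\gamma_\mu$, (A.2) and (A.3) with $\alpha=0$ give $p<\mu^2\theta$ and $\omega<1$. If $p<1/2$, then also $\omega<\theta$, and $\Gamma>0$.

There remains the case $p\ge1/2$, in which $0.40546<\ln(3/2)\le J<2\gamma_\mu<0.41204$. This has four consequences.

- The hypothesis of the lemma forces $|\beta|<0.05$, since $1.9625\,\gamma_1<0.405$.
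- We have $\mu^2>0.95$, since otherwise $t=0.55$ in (1.2) would give $2\gamma_\mu<0.401$.
- By (A.1), $p<0.51$ and $2\phi(c)<0.0066$, so $0.92<c<1.1$.
- Hence $\theta=c^2/(1+p)$ lies in $(0.56,0.81)$, and $0\le\omega-\theta<0.04$.

It follows that $\mu^2\theta-p>0.02$ and $1-\mu^2\omega>0.02$. Then (A.4) yields $\Gamma\ge0.95\times0.02-0.05\times0.04>0$. □
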